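\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Priv}{Priv}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newtheorem{thm}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}

\title{Regression with User-Level Local Differential Privacy\\ under Arbitrary Feature Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
User-level local differential privacy (LDP) protects all $m$ samples of each of $n$ users. The known rate for nonparametric regression in this model assumes that the feature density is bounded away from zero, and it equals the item-level rate with $nm$ samples. We determine what happens without this assumption. For $\beta$-H\"older regression on $[0,1]^d$ with an arbitrary feature distribution and $\epsilon\le1$, the minimax risk is
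\[
(nm\epsilon^2)^{-\frac{\beta}{\beta+d}}+(n\epsilon^2)^{-\frac{2\beta}{d}}+\frac{1}{m\sqrt{n\epsilon^2}}.
\]
This holds up to constants, apart from logarithmic factors in the second term and at $\beta=d$. The last term is the price of dropping the density assumption. For $\beta>d$, the item-level rate stops improving with smoothness, whereas the user-level rate does not. User-level LDP can therefore be polynomially easier even for bounded data in fixed dimension. We also find the minimax rate for heavy-tailed features, up to logarithmic factors.
\end{abstract}

\section{Introduction}

Differential privacy (DP) \cite{dwork} limits what an analysis reveals about any participant. In the local model, participants randomize their data before sending it, so no trusted server is needed \cite{duchi}. When a participant holds many samples, the natural requirement is user-level LDP, which protects the whole local dataset \cite{acharya,bassily,kent,zhao}.

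Zhao et al.\ \cite{zhao} compared $n$ users holding $m$ samples each with $nm$ samples under item-level LDP. In every problem with bounded data that they studied, they obtained nearly equal rates. For regression, the common rate is $(nm\epsilon^2)^{-\beta/(\beta+d)}$. Their analysis covers smoothness $\beta\le1$ and requires a feature density bounded away from zero. They list the density condition as a limitation, and suggest an extension to heavy-tailed features.

Without privacy, the density condition does not affect the rate on a bounded domain \cite{book}. Under local privacy there is an obstacle. With one sample per user, a region of probability $w$ is invisible unless $w\gtrsim(n\epsilon^2)^{-1/2}$, since everyone outside the region contributes noise. A user with $m$ samples is $m$ times more likely to meet a rare region, and adds no more noise. On such regions, each user should thus be worth $m^2$ single samples.

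In this paper, we show that this effect is the whole cost of removing the density condition. Table \ref{tab} lists the rates. They hold for every $\beta>0$.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.7}
\caption{Minimax rates up to logarithmic factors, with $N=n\epsilon^2$, $\epsilon\le 1$ and $b=\min(\beta,s/2)$.}\label{tab}
\begin{tabular}{ccc}
\hline
Features & user-level ($n$ users, $m$ samples each) & item-level ($nm$ samples)\\
\hline
Density $\ge f_L$ on $[0,1]^d$ & $(Nm)^{-\frac{\beta}{\beta+d}}+N^{-\frac{2\beta}{d}}$ & $(Nm)^{-\frac{\beta}{\beta+d}}$\\
Arbitrary on $[0,1]^d$ & $(Nm)^{-\frac{\beta}{\beta+d}}+N^{-\frac{2\beta}{d}}+(Nm^2)^{-\frac12}$ & $(Nm)^{-\frac{\beta}{\beta+d}}+(Nm)^{-\frac12}$\\
Bounded $s$-th moment & $(Nm)^{-\frac{b}{b+d}}+N^{-\frac{2b}{d}}+(Nm^2)^{-\frac{s}{2(s+d)}}$ & $(Nm)^{-\frac{\beta}{\beta+d}}+(Nm)^{-\frac{s}{2(s+d)}}$\\
\hline
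\end{tabular}
\end{table}

The lower bounds come from one family of examples, in which the signal is carried by a set of adjustable probability. The harder part is to show that no feature distribution is worse. Features may concentrate near unknown points or surfaces at many scales, making local polynomial fits arbitrarily ill-conditioned. We privately learn a split of the feature space into two parts. On the first, a preconditioned fit is as accurate as under a regular density. The second has small probability, so users can search their own data for samples from it, and we fit it separately.

Our contributions are the following.
\begin{itemize}
\item For bounded features, we prove a three-term lower bound and give a protocol that attains it. For $\beta<d$, the density condition can be removed at no cost. For $\beta>d$, it costs exactly $1/(m\sqrt{n\epsilon^2})$.
\item We obtain the minimax rate for heavy-tailed features, the extension proposed in \cite{zhao}. Here user-level LDP is polynomially easier than item-level LDP already for Lipschitz functions.
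\item Under the density condition, we show that the rate of \cite{zhao} holds only while $m$ is at most about $(n\epsilon^2)^{1+2\beta/d}$. In this range, we remove its logarithmic factor and extend it to all $\beta$.
\end{itemize}

\section{Related Work}

\textbf{Item-level DP.} Minimax theory under LDP was developed in \cite{duchi}. Nonparametric classification and regression were studied in \cite{bb,bgw}. Gy\"orfi and Kroll \cite{gk} removed the density condition from item-level regression for $\beta\le1$. In linear regression with a degenerate design, the squared prediction error under LDP can be as large as $n^{-1/2}$ \cite{lsw}. The third term of our lower bound is a user-level version of this barrier. Chen and Rakhlin \cite{cr} treat degenerate linear models by reweighting samples with an interactively learned matrix.

\textbf{User-level DP.} Levy et al.\ \cite{levy} estimate means in the central model by first locating the user averages and then clipping around them. Heavy-tailed data in that model are treated in \cite{agarwal,lowy}. In the local model, \cite{acharya} studies discrete distributions and \cite{bassily} studies convex optimization. Kent, Berrett and Yu \cite{kent} show that the risk cannot vanish as $m$ grows with $n$ fixed, and they find the analogues of our first two terms for density estimation. They also show that user-level LDP can be much easier than item-level LDP for high-dimensional sparse means. The closest work on regression is \cite{zhao}.

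\textbf{Techniques.} Our preconditioner approximates an M-estimator of scatter \cite{maronna}. Learning it in rounds is in the spirit of \cite{klsu,cr}. Gradient descent on a multiscale expansion is used for online regression in \cite{gg}, and clipping with shrinking radii is used in \cite{coinpress}. The lower bounds follow the Fisher information method of \cite{barnes}.

We know of no earlier rates for user-level LDP regression without a density lower bound. As far as we know, the item-level rates for $\beta>1$ with arbitrary features, and for features with a bounded moment, are also new.

\section{Preliminaries}

User $i\in\{1,\dots,n\}$ holds a dataset $\mathcal D_i$ of $m$ samples. All $nm$ samples are independent copies of $(X,Y)\in\R^d\times\R$. Let $P_X$ be the law of $X$, and let $\eta(x)=\E[Y|X=x]$. We use the sequential model of \cite{zhao}.

\begin{defi}
Users send messages $Z_1,\dots,Z_n$ in turn, and $Z_i$ is drawn from a kernel $M_i(\cdot|\mathcal D_i,Z_{1:i-1})$. The protocol is user-level $\epsilon$-LDP if
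\[
M_i(S|\mathcal D,z_{1:i-1})\le e^\epsilon M_i(S|\mathcal D',z_{1:i-1})
\]
for all $i$, events $S$, histories $z_{1:i-1}$ and datasets $\mathcal D,\mathcal D'$. Item-level LDP is the case $m=1$.
\end{defi}

\begin{ass}\label{ass}
(a) $|Y|\le1$.

(b) The function $\eta$ has a version on $\R^d$ whose partial derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $C_b$. Those of the highest order are H\"older continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $C_b$.
\end{ass}

We consider three classes of distributions satisfying Assumption \ref{ass}:
\begin{itemize}
\item $\cP_{\rm sd}$: $X\in[0,1]^d$ has a density that is at least $f_L\in(0,1]$ on this cube;
\item $\cP_\infty$: $X\in[0,1]^d$, with no other condition;
\item $\cP_s$, for $0<s<\infty$: $\E\norm{X}_\infty^s\le1$.
\end{itemize}
The law $P_X$ is unknown. The minimax risk is
\[
R^*(\cP)=\inf\ \sup_{P\in\cP}\ \E\int(\hat\eta-\eta)^2\,dP_X,
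\]
where the infimum is over user-level $\epsilon$-LDP protocols and estimators $\hat\eta$ based on $Z_{1:n}$.

Throughout, $0<\epsilon\le1$ and $N:=n\epsilon^2\ge1$. We write $\wedge$ and $\vee$ for minimum and maximum, and $\norm{\cdot}$ for the Euclidean norm. Constants $c,C$, and those hidden in $\lesssim$, $\gtrsim$ and $\sim$, depend only on $d,\beta,s,C_b,f_L$.

\section{Mean Estimation}

Our protocol repeatedly estimates the mean of a vector that may be much larger than its standard deviation. We need a mean squared error bound without logarithmic loss, and a coordinatewise bound with high probability.

\begin{thm}\label{thm:mean}
Each user holds $m$ independent copies of $V\in\R^k$, with $\E\norm V^2\le\sigma^2$ and $\norm V\le\sigma\sqrt m$ for a known $\sigma$. Let $\mu=\E V$ and $\Lambda\ge\ln(eNm)$, and suppose that $N\ge Ck\Lambda^2$. There are user-level $\epsilon$-LDP estimators $\hat\mu$ and $\tilde\mu$ such that

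(a) $\E\norm{\hat\mu-\mu}^2\le C\sigma^2k/(Nm)$;

(b) $\norm{\tilde\mu-\mu}_\infty\le C\sigma\Lambda^{3/2}/\sqrt{Nm}$ with probability at least $1-e^{-2\Lambda}$.

The constants are absolute. Privacy holds for arbitrary data.
\end{thm}

The proof is in Appendix \ref{app:mean}. Estimators that clip user averages enlarge the clipping radius by a logarithmic factor to control the bias. For (a), each user instead stops adding up centered samples once the partial sum leaves a ball. By Wald's identity, the stopped sum points exactly towards $\mu$ on average, so there is no bias to control.

\section{Nonparametric Regression}

\subsection{Bounded Support}

Algorithm \ref{alg} outlines the protocol, and Appendix \ref{app:alg} gives the details.

\begin{algorithm}[h]
\caption{Regression under user-level $\epsilon$-LDP with arbitrary features}\label{alg}
\textbf{Input:} $n$ users, divided equally among three stages\\
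\textbf{Parameter:} $K$ cells with polynomial features $\psi_k$, and a threshold $L$
\begin{algorithmic}[1]
\STATE Stage I: learn a preconditioner $A_k$ for each cell. Let $\ell(x)=\psi_k(x)^TA_k\psi_k(x)$ on cell $k$, and let $T=\{x:\ell(x)>L\}$.
\STATE Stage II: fit a piecewise polynomial by preconditioned least squares, with weights $1\wedge(L/\ell(x))$.
\STATE Stage III: each user looks for one sample in $T$. Fit a second function to these samples by multiscale gradient descent.
\STATE \textbf{Return} the second fit on $T$ and the first fit elsewhere, clipped to $[-1,1]$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:ub}
Let $\iota=\ln^2(eN)$ if $\beta=d$, and $\iota=1$ otherwise. Then
\[
R^*(\cP_\infty)\lesssim(Nm)^{-\frac{\beta}{\beta+d}}+\left(\frac{N}{\ln^3(eN)}\right)^{-\frac{2\beta}{d}}+\frac{\iota}{m\sqrt N}.
\]
For $\cP_{\rm sd}$, the bound holds without the last term.
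\end{thm}

The proof is in Appendix \ref{app:ub}. The next theorem shows that none of the terms can be removed.

\begin{thm}\label{thm:lb}
We have
\[
R^*(\cP_\infty)\gtrsim(Nm)^{-\frac{\beta}{\beta+d}}+N^{-\frac{2\beta}{d}}+\frac1{m\sqrt N}.
\]
The first two terms are also lower bounds for $\cP_{\rm sd}$.
\end{thm}

The proof is in Appendix \ref{app:lb}. The bounds agree up to constants if $\beta\ne d$ and $m\le N^{1+2\beta/d}/\ln^{6(\beta+d)/d}(eN)$. They agree up to logarithmic factors in all cases.

For $\beta>d$, there are two phase transitions. The risk falls as $1/m$ until $m\sim N^{(\beta-d)/(2d)}$. It then follows the rate for a regular density until $m$ is about $N^{1+2\beta/d}$, after which it saturates. The item-level risk with $nm$ samples follows by replacing $(N,m)$ with $(Nm,1)$, and it is of order $(Nm)^{-1/2}$ for every $\beta>d$. For example, let $d=1$, $\beta=2$, $\epsilon=1$ and $m=n$. The user-level risk is of order $n^{-4/3}$, while the item-level risk on the same data is of order $n^{-1}$.

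\begin{rmk}
Theorem 11 of \cite{zhao} states the rate $(Nm)^{-\beta/(\beta+d)}$, up to logarithms, whenever $N\gtrsim\ln(mn)$. By Theorem \ref{thm:lb}, this fails for $\epsilon=1$ and $m=n^a$ with $a>1+2\beta/d$, so a restriction on $m$ is needed. The lower bound in Theorem 12 of \cite{zhao} is our first term. Its proof there applies a localized Pinsker inequality to $m$-fold products, but uses the probability that a single sample falls in a bin. We therefore give an independent proof.
\end{rmk}

\subsection{Heavy-Tailed Features}

For $\cP_s$, we run Algorithm \ref{alg} with cells that grow away from the origin. Let $b=\beta\wedge(s/2)$ and
\[
r_s=(Nm)^{-\frac b{b+d}}+N^{-\frac{2b}d}+(Nm^2)^{-\frac{s}{2(s+d)}}.
\]

\begin{thm}\label{thm:ubs}
We have $R^*(\cP_s)\lesssim r_s\ln^C(eN)$. The logarithmic factor can be omitted if $s\ne2\beta$, $d\ne\beta(1+2d/s)$ and $m\le N^{b/d}/\ln^{4(b+d)/d}(eN)$.
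\end{thm}

\begin{thm}\label{thm:lbs}
We have $R^*(\cP_s)\gtrsim r_s$.
\end{thm}

The proofs are in Appendices \ref{app:ubs} and \ref{app:lb}. Heavy tails cap the usable smoothness at $s/2$, and they enlarge the term that depends on $Nm^2$. Consider Lipschitz regression on the line with a bounded second moment, so that $d=\beta=1$ and $s=2$. Up to logarithms, the item-level rate is $(Nm)^{-1/3}$. For $N\le m\le N^3$, the user-level rate is $(Nm)^{-1/2}$, the same as for uniform features.

\section{Conclusion}

We have found the minimax rates of regression under user-level LDP with arbitrary bounded features and with heavy-tailed features. Until the risk saturates, a user is worth $m$ samples on common regions and $m^2$ samples on rare ones. The agreement between user-level and item-level regression rates thus depends on the density condition, and boundedness alone does not imply it.

\textbf{Limitations:} We treat $\epsilon\le1$ and assume that $\beta$ and $s$ are known. Logarithmic gaps remain in the saturation term, at the critical exponents, and for heavy-tailed features with large $m$. Our protocol is interactive, and we do not know whether one round suffices.

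\appendix

\section{Mean Estimation}\label{app:mean}

\subsection{Privacy Guarantee}

We use the randomizer of \cite{duchi}, denoted $\Priv_\rho$. It projects its input onto the ball of radius $\rho$ in $\R^k$, obtaining $v$. It then draws a unit vector $u$ with density $1+\tanh(\epsilon/2)(\norm v/\rho)\sign\langle u,v\rangle$ relative to the uniform law. The output is $\rho u/(\gamma_k\tanh(\epsilon/2))$, where $\gamma_k\ge c/\sqrt k$ is the mean of $|u_1|$ under the uniform law.

Any two such densities have ratio at most $e^\epsilon$. The output has mean $v$ and norm at most $C\rho\sqrt k/\epsilon$. As the density is at most $2$, each coordinate has sub-Gaussian norm at most $C\rho/\epsilon$. Below, each user sends one output of this randomizer, which proves privacy.

\subsection{Proof of Theorem \ref{thm:mean}}

\textbf{Coarse estimate.} Let $\bar V$ denote a user's average. Put $\vartheta_0=0$ and $R_t=2^{-t}\sigma$, so that $\norm{\vartheta_0-\mu}\le R_0$. For $0\le t<\lceil\log_2\sqrt m\rceil$, a fresh group of $\lceil Ck\Lambda/\epsilon^2\rceil$ users sends $\Priv_{8R_t}(\bar V-\vartheta_t)$. Adding the average message to $\vartheta_t$ gives $\vartheta_{t+1}$.

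Suppose that $\norm{\vartheta_t-\mu}\le R_t$. Then $\E\norm{\bar V-\vartheta_t}^2\le\sigma^2/m+R_t^2\le2R_t^2$, so projection causes a bias of at most $2R_t^2/(8R_t)=R_t/4$. By Lemma \ref{lem:bern}, the average message is within $R_t/4$ of its mean except with probability $e^{-4\Lambda}$. In that case $\norm{\vartheta_{t+1}-\mu}\le R_{t+1}$.

There are at most $\Lambda$ steps, and they use at most $n/2$ users. The last iterate $\vartheta$ satisfies $\norm{\vartheta-\mu}\le\sigma/\sqrt m$ except with probability $e^{-3\Lambda}$. We condition on such a $\vartheta$.

\textbf{Proof of (a).} Let $\Pi$ be the projection onto the ball of radius $\sigma/\sqrt m$ around $\vartheta$, and let $\theta_1=\vartheta$. The $i$-th remaining user computes $S_t=\sum_{j\le t}(V_j-\theta_i)$ and
\[
\tau=m\wedge\min\{t:\norm{S_t}>4\sigma\sqrt m\},
\]
and sends $Z_i=\Priv_{8\sigma\sqrt m}(S_\tau)$. The update is
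\[
\theta_{i+1}=\Pi\Big(\theta_i+\frac{2Z_i}{m(i+1)}\Big).
\]
We have $\norm{\theta_i-\mu}\le2\sigma/\sqrt m$ and $\norm{\theta_i}\le3\sigma$. Thus $\norm{S_\tau}\le8\sigma\sqrt m$, and Wald's identity gives
\[
\E[Z_i|\theta_i]=\E[\tau|\theta_i]\,(\mu-\theta_i).
\]
If $\tau<m$, then $\norm{\sum_{j\le t}(V_j-\mu)}>2\sigma\sqrt m$ for some $t\le m$. By Doob's maximal inequality, this has probability at most $1/4$. Hence $\E[\tau|\theta_i]\ge m/2$, and $e_i=\E\norm{\theta_i-\mu}^2$ satisfies
\[
e_{i+1}\le\Big(1-\frac2{i+1}\Big)e_i+\frac{M}{(i+1)^2},\qquad M=\frac{C\sigma^2k}{m\epsilon^2}.
\]
By induction, $e_i\le M/i$ for $i\ge2$. Let $\hat\mu$ be the last iterate, projected onto the ball of radius $\sigma$ around $0$. Failure of the coarse estimate then contributes at most $4\sigma^2e^{-3\Lambda}$, which proves (a).

\textbf{Proof of (b).} The remaining users send $\Priv_\rho(\bar V-\vartheta)$ with $\rho=C\sigma\Lambda/\sqrt m$. Let $\tilde\mu$ be $\vartheta$ plus the average message. By Lemma \ref{lem:bern}, $\mathrm P(\norm{\bar V-\vartheta}>\rho)\le e^{-2\Lambda}$. By Cauchy--Schwarz, the bias is at most $\sigma\sqrt{2/m}\,e^{-\Lambda}\le\sigma/\sqrt{Nm}$. By sub-Gaussianity, each coordinate of $\tilde\mu$ is within $C\rho\sqrt{\Lambda/N}$ of its mean except with probability $e^{-4\Lambda}$. A union bound over the $k\le e^\Lambda$ coordinates and the coarse estimate proves (b). \qed

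\section{Nonparametric Regression}

We assume that $N$ exceeds a large constant, since otherwise $\hat\eta=0$ attains the upper bounds. Put $\Lambda=\ln(eNm)$ and $\kappa=1/(Nm)$. Bounded features correspond to $s=\infty$, with $1/s=0$.

\subsection{Algorithm Description}\label{app:alg}

\textbf{Cells.} Fix $\lambda\in(0,1)$, and let $J$ be the least integer with $2^{-2J\beta}\le\lambda$. For $0\le j\le J$, put $\rho_j=(2^{-2j\beta}/\lambda)^{1/s}$. Let $\cQ_j$ consist of the half-open dyadic cubes of side $2^{-j}$ that meet $[-\rho_j,\rho_j]^d$. For $j\ge1$, the parent of a cube in $\cQ_j$ belongs to $\cQ_{j-1}$. Define
\[
K=K(\lambda)=\sum_{j=0}^J|\cQ_j|,\qquad u_j=|\cQ_j|2^{-j\beta},\qquad\Gamma(\lambda)=\Big(\sum_{j=0}^J\sqrt{u_j}\Big)^2.
\]
Let $D$ be the number of monomials in $d$ variables of degree less than $\beta$. For a cube $Q$ with center $x_Q$ and side $h$, let $\psi_Q(x)\in\R^D$ list these monomials at $(x-x_Q)/h$, multiplied by $\mathbf 1(x\in Q)/\sqrt D$. Thus $\norm{\psi_Q}\le1$.

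The cell of $Q\in\bigcup_j\cQ_j$ is the set of points for which $Q$ is the smallest cube of the family containing them. Call the cells $B_1,\dots,B_K$; some may be empty. Let $\psi_k$ equal the corresponding $\psi_Q$ on $B_k$, and $0$ elsewhere. For a large constant $H$, we use two families of functions:
\[
g_a=\sum_{k=1}^K\langle a_k,\psi_k\rangle\ \text{ with }\norm{a_k}\le H,\qquad
f_c=\sum_{j=0}^J\sum_{Q\in\cQ_j}\langle c_Q,\psi_Q\rangle\ \text{ with }\norm{c_Q}\le H2^{-j\beta}.
\]
Both families are uniformly bounded by a constant.

\begin{lem}\label{lem:approx}
There is a function $\eta_\lambda$ in both families with $\int(\eta-\eta_\lambda)^2dP_X\lesssim\lambda$. If $s=\infty$, then $(\eta-\eta_\lambda)^2\lesssim\lambda$ on $[0,1]^d$. Moreover,
\[
K(\lambda)\lesssim\lambda^{-\frac d{2b}},\qquad\Gamma(\lambda)\lesssim\lambda^{-\frac ds}+\lambda^{\frac{\beta-d}{2\beta}},
\]
except that the first bound has an extra factor $J+1$ if $s=2\beta$, and the second has an extra factor $(J+1)^2$ if $d=\beta(1+2d/s)$.
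\end{lem}

\begin{proof}
Let $p_Q$ be the Taylor polynomial of $\eta$ at $x_Q$ of degree $\lceil\beta\rceil-1$. Then $|\eta-p_Q|\lesssim2^{-j\beta}$ on $Q\in\cQ_j$. Let $\eta_\lambda=p_Q$ on the cell of $Q$, and $\eta_\lambda=0$ outside all cells. This function is of the form $g_a$.

For $j\ge1$, the polynomials of $Q\in\cQ_j$ and its parent differ by $O(2^{-j\beta})$ on $Q$. By equivalence of norms on polynomials, the coefficients of the difference are also $O(2^{-j\beta})$. Telescoping shows that $\eta_\lambda$ is of the form $f_c$.

On cells of level $J$, the squared error is $O(\lambda)$. These cells cover $[0,1]^d$ when $s=\infty$. Now let $s<\infty$. On a cell of level $j<J$ we have $\norm x_\infty>\rho_{j+1}$, so $2^{-2j\beta}\lesssim\lambda\norm x_\infty^s$. Outside all cells, $1\le\lambda\norm x^s_\infty$. Hence $(\eta-\eta_\lambda)^2\lesssim\lambda(1+\norm x_\infty^s)$ everywhere, which gives the integral bound.

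Finally, $\rho_j\gtrsim1$, so $|\cQ_j|\lesssim(2^j\rho_j)^d=\lambda^{-d/s}2^{jd(1-2\beta/s)}$. Summing the geometric series, with $2^J\sim\lambda^{-1/(2\beta)}$, gives the last two bounds.
\end{proof}

Let $C_0\ge1$ be a constant, and let $c_0>0$ be sufficiently small given $C_0$. We take $C_0=1$ except for $\cP_{\rm sd}$. We will choose $\lambda$ so that
\begin{equation}\label{eq:K}
K\le c_0N/\Lambda^3,
\end{equation}
and we set
\begin{equation}\label{eq:L}
L=C_0mK\wedge\frac{c_0Nm}{K\Lambda^4},\qquad w=1\wedge\Big(\frac1m\vee\frac{3DK}L\Big)\lesssim\frac1m+\frac{K^2\Lambda^4}{Nm}.
\end{equation}
For positive definite $D\times D$ matrices $A_1,\dots,A_K$, define
\[
\ell(x)=\sum_k\psi_k(x)^TA_k\psi_k(x),\qquad\omega(x)=1\wedge\frac L{\ell(x)},\qquad
G_k=A_k^{1/2}\big(\E[\omega\psi_k\psi_k^T]+\kappa I\big)A_k^{1/2}.
\]
Here $\omega=1$ where $\ell=0$, and functions inside expectations are evaluated at $X$. Since $\omega\ell=\ell\wedge L$,
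\begin{equation}\label{eq:trace}
\tr G_k=\int_{B_k}(\ell\wedge L)\,dP_X+\kappa\tr A_k.
\end{equation}

\textbf{Stage I.} Start with $A_k=I$ and run $t_1=\lceil6D\Lambda\rceil+1$ rounds, each with $\lfloor n/(3t_1)\rfloor$ fresh users. In each round, apply Theorem \ref{thm:mean}(b) to
\[
V=\big(\omega A_k^{1/2}\psi_k\psi_k^TA_k^{1/2}\big)_{k\le K}\in\R^{KD^2},\qquad\sigma^2=(6D\vee C_0)KL.
\]
Symmetrize each block of the estimate and add $\kappa A_k$ to obtain $\hat G_k$. For each cell that is not yet frozen, apply the first of these rules that is applicable:
\begin{enumerate}
\item If $\hat G_k$ has a unit eigenvector $v$ with eigenvalue above $17/8$, replace $A_k$ by $A_k^{1/2}(I-\frac12vv^T)A_k^{1/2}$.
\item If it has a unit eigenvector $v$ with eigenvalue below $3/8$, replace $A_k$ by $A_k^{1/2}(I+vv^T)A_k^{1/2}$.
\item Freeze the cell, so that $A_k$ no longer changes.
\end{enumerate}
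The later stages use the final matrices, and $T=\{\ell>L\}$.

\textbf{Stage II.} Write $a_k=A_k^{1/2}z_k$, and consider
\[
F(z)=\frac12\E[\omega(g_a-Y)^2]+\frac\kappa2\sum_k\norm{a_k}^2
\]
on the convex set where all $\norm{a_k}\le H$. Starting at $z=0$, take $t_2=\lceil6\Lambda\rceil$ projected gradient steps of size $1/3$. The unknown part of the gradient is the mean of
\[
V=\big(\omega\,(g_a-Y)A_k^{1/2}\psi_k\big)_{k\le K}\in\R^{KD}.
\]
At step $t$, estimate it by Theorem \ref{thm:mean}(a), with $\sigma^2=(H+1)^2(3D\vee C_0)K$ and with
\[
n_t=\big\lceil CKD\Lambda^2/\epsilon^2+(n/100)(11/12)^{t_2-t}\big\rceil
\]
fresh users. By \eqref{eq:K}, $\sum_tn_t\le n/3$. Let $\hat g$ be the function given by the last iterate.

\textbf{Stage III.} This stage uses the cubes and the family $f_c$ built from a second parameter $\lambda'$. It has $n'=\lfloor n/3\rfloor$ users and starts at $c=0$. Each user selects the first sample with $X\in T$ among their first $m_0=\lfloor1/w\rfloor\le m$ samples. The user computes the gradient of $\frac12(f_c(X)-Y)^2$ at the current $c$, or takes $0$ if there is no such sample.

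At each level $j$, at most one block of the gradient is nonzero, and its $\ell_1$ norm is at most a constant $C'\ge1$. Let $\pi_j=\sqrt{u_j/\Gamma(\lambda')}$, so that $\sum_j\pi_j=1$. The user adds independent Laplace noise of scale $2C'/(\epsilon\pi_j)$ to every coordinate of level $j$, and sends the result. The server takes a projected gradient step in each block, with step size $2^{-j\beta}\epsilon\pi_j/\sqrt{n'}$. Let $\hat f$ be the average of the $n'$ functions $f_c$ at which gradients were taken.

\textbf{Prediction.} Let $\hat\eta$ equal $\hat f$ on $T$ and $\hat g$ elsewhere, clipped to $[-1,1]$.

Each user sends at most one message. Stages I and II are private by Theorem \ref{thm:mean}. In Stage III, the privacy loss is at most $\sum_j\epsilon\pi_j=\epsilon$. The protocol is therefore user-level $\epsilon$-LDP.

\subsection{Analysis of Stage I}

\begin{lem}\label{lem:one}
With probability at least $1-C/(Nm)$, Stage I ends with $\frac14I\preceq G_k\preceq3I$ for all $k$. On this event, denoted $E_1$, we have $P_X(T)\le w$.
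\end{lem}

\begin{proof}
\textbf{Accuracy.} Suppose that $\tr G_k\le6D$ for all $k$ at the start of a round, as is true initially. We have $\norm V=\ell\wedge L$. Thus $\E\norm V^2\le6DKL\le\sigma^2$ by \eqref{eq:trace}, and $\norm V\le L\le\sigma\sqrt m$ by \eqref{eq:L}. Condition \eqref{eq:K} supplies enough users for Theorem \ref{thm:mean}(b). Except with probability $e^{-2\Lambda}$, every entry has error at most
\[
C\sqrt{\frac{KL\Lambda^4}{Nm}}\le\frac1{8D}.
\]
Hence $\norm{\hat G_k-G_k}_{\rm op}\le1/8$ for all $k$. In such a round, rule 1 implies $v^TG_kv\ge2$. Rule 2 implies $v^TG_kv\le1/2$ and $G_k\preceq3I$. Rule 3 implies $\frac14I\preceq G_k\preceq3I$.

By \eqref{eq:trace}, rule 1 does not increase $\tr G_k$, and rule 2 at most doubles it. So the bound $\tr G_k\le6D$ is preserved. By induction, all rounds are accurate except with probability $t_1e^{-2\Lambda}\lesssim1/(Nm)$.

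\textbf{Termination.} Let $\chi(t)=\int_0^t(1\wedge L/u)\,du$, which is concave. For a fixed cell, define
\[
\Phi(A)=-\ln\det A+\E\chi(\psi_k^TA\psi_k)+\kappa\tr A.
\]
For the update $A'=A^{1/2}(I+\zeta vv^T)A^{1/2}$, concavity gives
\[
\Phi(A')-\Phi(A)\le-\ln(1+\zeta)+\zeta\,v^TG_kv.
\]
This is at most $\ln2-1$ under rule 1, and at most $\frac12-\ln2$ under rule 2. Both numbers are below $-1/6$.

We have $\Phi(I)\le1+D$. Also $\Phi(A)\ge D(1+\ln\kappa)$, since $\kappa x-\ln x\ge1+\ln\kappa$ for $x>0$. Thus $\Phi$ can decrease by at most $D\Lambda$. Each cell is therefore frozen after at most $6D\Lambda$ updates.

Finally, \eqref{eq:trace} gives $L\,P_X(T)\le\sum_k\tr G_k\le3DK$.
\end{proof}

The next two lemmas are conditional on any outcome of Stage I in $E_1$.

\subsection{Analysis of Stage II}

\begin{lem}\label{lem:two}
$\E\int_{T^c}(\hat g-\eta)^2dP_X\lesssim\lambda+K^2/(Nm)$.
\end{lem}

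\begin{proof}
We have $\norm V^2\le(H+1)^2\omega^2\ell\le(H+1)^2(\ell\wedge L)$. By \eqref{eq:L} and \eqref{eq:trace}, Theorem \ref{thm:mean}(a) applies at each step, conditionally on the past. With $q=11/12$, the gradient error $\xi_t$ satisfies
\[
\E\norm{\xi_t}^2\lesssim\frac{K^2}{Nm}\,q^{-(t_2-t)}.
\]
The Hessian of $F$ is block diagonal with blocks $G_k$. The exact projected gradient step is therefore a contraction with factor $q$. Its fixed point is the constrained minimizer $z^*$. Let $a^*$ and $g^*$ be the corresponding coefficients and function. Then
\[
\norm{z^*}^2\le4\Big(\E[\omega(g^*)^2]+\kappa\sum_k\norm{a_k^*}^2\Big)\le4H^2(1+\kappa K)\le8H^2.
\]
By Minkowski's inequality, the last iterate $\hat z$ satisfies
\[
\big(\E\norm{\hat z-z^*}^2\big)^{1/2}\le q^{t_2}\norm{z^*}+\sum_{t=1}^{t_2}q^{t_2-t}\big(\E\norm{\xi_t}^2\big)^{1/2}\lesssim\frac K{\sqrt{Nm}}.
\]
Since $G_k\preceq3I$, it follows that $\E\int\omega(\hat g-g^*)^2dP_X\lesssim K^2/(Nm)$.

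The weight $\omega$ depends only on $X$, so replacing $Y$ by $\eta(X)$ changes $F$ by a constant. Comparing $g^*$ with the feasible function $\eta_\lambda$ gives
\[
\int\omega(g^*-\eta)^2dP_X\le\int(\eta_\lambda-\eta)^2dP_X+\kappa KH^2\lesssim\lambda+\frac K{Nm}.
\]
The lemma follows because $\omega=1$ on $T^c$.
\end{proof}

\subsection{Analysis of Stage III}

\begin{lem}\label{lem:three}
$\E\int_T(\hat f-\eta)^2dP_X\le\int_T(\eta_{\lambda'}-\eta)^2dP_X+Cw\,\Gamma(\lambda')/\sqrt N$.
\end{lem}

\begin{proof}
The selected sample has the sub-probability law $\alpha\mathbf 1(x\in T)P(dx,dy)$, where
\[
\alpha=\sum_{i=0}^{m_0-1}(1-P_X(T))^i\ge\frac{m_0}e\ge\frac1{2ew}.
\]
Here we used $P_X(T)\le w\le1/m_0$. Each message is thus an unbiased gradient of the convex function
\[
F_T(c)=\frac\alpha2\int_T(f_c-\eta)^2dP_X.
\]
Write $\eta_{\lambda'}=f_{c^\circ}$. Let $c_i$ be the $i$-th iterate, and let $Z_{i,Q}$ be the block of the $i$-th message for $Q\in\cQ_j$. Its second moment is at most $C/(\epsilon\pi_j)^2$. With $\delta_j$ the step size, expanding $\norm{c_{i+1,Q}-c_Q^\circ}^2$ and telescoping gives
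\[
\sum_{i=1}^{n'}\E\langle Z_{i,Q},c_{i,Q}-c_Q^\circ\rangle\le\frac{H^22^{-2j\beta}}{2\delta_j}+\frac{Cn'\delta_j}{(\epsilon\pi_j)^2}\lesssim\frac{2^{-j\beta}\sqrt{n'}}{\epsilon\pi_j}.
\]
Sum over all cubes. By convexity, the average iterate $\bar c$ satisfies
\[
\E F_T(\bar c)-F_T(c^\circ)\lesssim\frac1{\sqrt N}\sum_j\frac{u_j}{\pi_j}=\frac{\Gamma(\lambda')}{\sqrt N}.
\]
Dividing by $\alpha/2$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ub}}\label{app:ub}

Choose a constant $C_1\ge1$ such that, at $m=N^{C_1}$, the first and third terms of the claimed bound are at most a constant times the second. Users can discard samples, so we may assume $m\le N^{C_1}$. Then $\Lambda\sim\ln N$. Set
\[
\lambda=(Nm)^{-\frac\beta{\beta+d}}+C_2\Big(\frac N{\ln^3N}\Big)^{-\frac{2\beta}d},\qquad\lambda'=N^{-\frac\beta{\beta+d}}.
\]
By Lemma \ref{lem:approx}, $K\lesssim\lambda^{-d/(2\beta)}$. So \eqref{eq:K} holds for large $C_2$, and $K^2/(Nm)\lesssim\lambda$.

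Clipping does not increase the error, and it bounds the loss by $4$. By Lemmas \ref{lem:one} and \ref{lem:two}, the event $E_1^c$ and the region $T^c$ together contribute $O(\lambda)$. By Lemmas \ref{lem:approx} and \ref{lem:three}, the contribution of $T$ on $E_1$ is at most a constant times
\[
w\Big(\lambda'+\frac{\Gamma(\lambda')}{\sqrt N}\Big)\lesssim\Big(\frac1m+\lambda\Lambda^4\Big)\Big(N^{-\frac\beta{\beta+d}}+\frac\iota{\sqrt N}\Big)\lesssim\lambda+\frac\iota{m\sqrt N}.
\]
The last step uses that the second factor is $O(\Lambda^{-4})$, and that $N^{-\beta/(\beta+d)}/m\le\lambda$. This proves the bound for $\cP_\infty$.

For $\cP_{\rm sd}$, it suffices to show that $P_X(T)=0$ on $E_1$. Every cell $B_k$ of positive probability is a cube of level $J$ inside $[0,1]^d$, with volume at least $1/K$. On this cube, $\ell$ is a nonnegative polynomial of bounded degree.

Suppose that $\sup_{B_k}\ell>L$. The polynomial $L\ell/\sup_{B_k}\ell$ has supremum $L$ on $B_k$, and it is at most $\ell\wedge L$ there. By equivalence of norms and \eqref{eq:trace},
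\[
3D\ge\int_{B_k}(\ell\wedge L)\,dP_X\ge cf_LL/K,
\]
where $c$ depends only on $d$ and $\beta$. On the other hand, $K^2\Lambda^4/(Nm)\lesssim\lambda\Lambda^4\to0$ as $N\to\infty$, so $L\ge C_0K$ for large $N$. Taking $C_0>3D/(cf_L)$ gives a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:ubs}}\label{app:ubs}

As before, we may assume $m\le N^{C_1}$. We take $\lambda'=\lambda\ge r_s$, so that $J\lesssim\ln N$. On $E_1$, the clipped estimator has error at most $4w$ on $T$. Combining this with Lemmas \ref{lem:approx}--\ref{lem:three} gives, under \eqref{eq:K},
\begin{equation}\label{eq:master}
R^*(\cP_s)\lesssim\lambda+\frac{K^2}{Nm}+w\Big(1\wedge\frac{\Gamma(\lambda)}{\sqrt N}\Big).
\end{equation}
By the definition of $r_s$ and since $b\le\beta$, the following inequalities hold at $\lambda=r_s$:
\begin{equation}\label{eq:four}
\lambda^{-\frac d{2b}}\le N,\qquad\frac{\lambda^{-d/b}}{Nm}\le\lambda,\qquad\frac{\lambda^{-d/s}}{m\sqrt N}\le\lambda,\qquad\frac{\lambda^{(\beta-d)/(2\beta)}}{m\sqrt N}\le\lambda.
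\end{equation}
In each of them, the ratio of the left side to the right side is proportional to a negative power of $\lambda$. With $\lambda=r_s\ln^CN$ and $C$ large, they therefore hold with any prescribed power of $\ln N$ to spare. Lemma \ref{lem:approx} then gives \eqref{eq:K}, as well as $K^2\Lambda^4/(Nm)\lesssim\lambda$ and $\Gamma(\lambda)/(m\sqrt N)\lesssim\lambda$. By \eqref{eq:L} and \eqref{eq:master}, the risk is $O(\lambda)$.

Under the additional conditions of the theorem, take $\lambda=r_s$. Lemma \ref{lem:approx} now has no logarithmic factors, and $K\lesssim(Nm)^{d/(2b+2d)}\lesssim\sqrt N/\Lambda^2$. Hence \eqref{eq:K} holds and $w\lesssim1/m$. The claim follows from \eqref{eq:master} and \eqref{eq:four}. \qed

\section{Minimax Lower Bounds}\label{app:lb}

\subsection{Construction}

Tile $[0,r]^d$ by $K$ cubes of side $h\le1$, with lower corners $x_1,\dots,x_K$. Fix a smooth nonzero function $\phi$ supported in $[1/4,3/4]^d$, with $0\le\phi\le1$. For $t\in[-1,1]^K$, let
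\[
\eta_t(x)=a\sum_{k=1}^Kt_k\phi_k(x),\qquad\phi_k(x)=\phi\Big(\frac{x-x_k}h\Big),\qquad a=ch^\beta.
\]
For small $c$, Assumption \ref{ass}(b) holds and $a\le1/2$.

Let $X$ be uniform on $[0,r]^d$ with probability $w\in(0,1]$, and let $X=0$ otherwise. Given $X$, let $Y\in\{-1,1\}$ have mean $\eta_t(X)$. This distribution belongs to $\cP_s$ if $wr^s\le1$, to $\cP_\infty$ if $r=1$, and to $\cP_{\rm sd}$ if $r=w=1$.

\begin{lem}\label{lem:lb}
For any user-level $\epsilon$-LDP protocol and any estimator, the largest risk $R$ over this family satisfies
\begin{equation}\label{eq:lb}
R\gtrsim wh^{2\beta}\wedge\frac{K^2}{Nm(1\wedge mw)}.
\end{equation}
If $K\ge4N$, then also $R\gtrsim wh^{2\beta}$.
\end{lem}

\begin{proof}
The functions $a\phi_k$ are orthogonal in $L^2(P_X)$, with squared norms $a^2w\norm\phi_{L^2}^2/K$. Let $\hat t$ be the coefficients of the projection of $\hat\eta$ onto their span. Then
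\begin{equation}\label{eq:bessel}
\int(\hat\eta-\eta_t)^2dP_X\gtrsim\frac{a^2w}K\norm{\hat t-t}^2.
\end{equation}
Fix a dataset $\mathcal D_0$. Given the history, $M_i(\cdot|\mathcal D)$ has a density $q_i(z|\mathcal D)\in[e^{-\epsilon},e^\epsilon]$ relative to $M_i(\cdot|\mathcal D_0)$. Relative to the protocol run on copies of $\mathcal D_0$, the transcript has density
\[
p_t(z_{1:n})=\prod_i\E_t\,q_i(z_i|\mathcal D).
\]
This is a polynomial in $t$ of degree at most $nm$, bounded above and away from zero.

\textbf{Fisher information.} The score $S\in\R^K$ of one dataset has coordinates
\[
S_k=\sum_{j=1}^m\frac{a\phi_k(X_j)Y_j}{1+Y_j\eta_t(X_j)}.
\]
The $m$ summands are independent and centered. Also $\E[(1+Y\eta_t)^{-2}|X]=1/(1-\eta_t^2)\le4/3$. Hence every unit vector $u$ satisfies $\E\langle u,S\rangle^2\le\frac43ma^2w/K$.

The score vanishes unless some $X_j\ne0$, an event of probability at most $1\wedge mw$. By Cauchy--Schwarz,
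\[
\big(\E|\langle u,S\rangle|\big)^2\le\frac43(1\wedge mw)\frac{ma^2w}K.
\]
The score of the $i$-th message, given the history, is
\[
\nabla_t\ln\E_t\,q_i(z|\mathcal D)=\frac{\E_t[S\,(q_i(z|\mathcal D)-1)]}{\E_t\,q_i(z|\mathcal D)}.
\]
Its norm is at most $e^\epsilon(e^\epsilon-1)\sup_u\E|\langle u,S\rangle|\le5\epsilon\sup_u\E|\langle u,S\rangle|$. These scores are martingale differences, so
\[
\E\norm{\nabla_t\ln p_t(Z_{1:n})}^2\le\mathcal I:=CN(1\wedge mw)\frac{ma^2w}K.
\]
Under the prior of Lemma \ref{lem:vt}, that lemma and Cauchy--Schwarz give $\E\norm{\hat t-t}^2\ge K^2/(\pi^2K+\mathcal I)$. With \eqref{eq:bessel}, this proves \eqref{eq:lb}.

\textbf{Mutual information.} Now let $t$ be uniform on $\{-1,1\}^K$. The Kullback--Leibler divergence of $M_i(\cdot|\mathcal D)$ from $M_i(\cdot|\mathcal D_0)$ is at most $\epsilon(e^\epsilon-1)\le2\epsilon^2$. Convexity, the chain rule and independence of the $t_k$ give
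\[
\sum_kI(t_k;Z_{1:n})\le I(t;Z_{1:n})\le2N.
\]
If $K\ge4N$, the average conditional entropy of $t_k$ given $Z_{1:n}$ is at least $\ln2-1/2>0$. By Fano's inequality and concavity of entropy, the average error probability of $\sign(\hat t_k)$ is at least a constant. Thus $\E\norm{\hat t-t}^2\gtrsim K$, and \eqref{eq:bessel} gives the second claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lb}}

Take $r=w=1$, so that $K=h^{-d}$. With $1/h=\lceil(Nm)^{1/(2\beta+2d)}\rceil$, \eqref{eq:lb} gives $(Nm)^{-\beta/(\beta+d)}$. With $1/h=\lceil(4N)^{1/d}\rceil$, the second claim of Lemma \ref{lem:lb} gives $N^{-2\beta/d}$. Both families lie in $\cP_{\rm sd}\subset\cP_\infty$.

For the third term, take $r=h=K=1$ and $w=1/(m\sqrt N)$. Then \eqref{eq:lb} gives
\[
R\gtrsim w\wedge\frac1{Nm^2w}=\frac1{m\sqrt N}.
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:lbs}}

Take $h=1$, an integer $r\ge1$ and $w=r^{-s}$, so that $K=r^d$. By \eqref{eq:lb},
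\[
R\gtrsim r^{-s}\wedge\Big(\frac{r^{2d}}{Nm}\vee\frac{r^{2d+s}}{Nm^2}\Big).
\]
The choice $r=\lceil(Nm)^{1/(s+2d)}\rceil$ gives $(Nm)^{-s/(s+2d)}$. The choice $r=\lceil(Nm^2)^{1/(2s+2d)}\rceil$ gives $(Nm^2)^{-s/(2s+2d)}$. With $r=\lceil(4N)^{1/d}\rceil$, the second claim of Lemma \ref{lem:lb} gives $N^{-s/d}$.

These are the three terms of $r_s$ when $b=s/2$. When $b=\beta$, the first two terms follow from Theorem \ref{thm:lb}, since $\cP_\infty\subset\cP_s$. \qed

\section{Auxiliary Lemmas}

\begin{lem}[Bernstein's inequality for vectors, a consequence of Theorem 3.4 in \cite{pinelis}]\label{lem:bern}
Let $\xi_1,\dots,\xi_n$ be independent centered vectors in a Euclidean space, with $\norm{\xi_i}\le M$ and $\sum_i\E\norm{\xi_i}^2\le v$. For all $x>0$,
\[
\mathrm P\Big(\Big\lVert\sum_i\xi_i\Big\rVert\ge x\Big)\le2\exp\Big(-\frac{x^2}{2v+2Mx/3}\Big).
\]
\end{lem}

\begin{lem}[van Trees inequality \cite{gill}]\label{lem:vt}
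Let $t\in[-1,1]^K$ have prior density $\prod_k\cos^2(\pi t_k/2)$. Given $t$, let $Z$ have a positive density $p_t$ that is continuously differentiable in $t$, with bounded score. Then every estimator $\hat t(Z)$ satisfies, for each $k$,
\[
\E(\hat t_k-t_k)^2\ge\frac1{\pi^2+\E\big(\partial_{t_k}\ln p_t(Z)\big)^2}.
\]
\end{lem}

\end{document}
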